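# One-Step Data-Driven MPC with Terminal Equality Constraints: Robust Stability for Arbitrary Norm Penalties and Locally Nonconical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study regularized data-driven model predictive control (MPC) with terminal equality constraints for steering an unknown minimal linear system to the origin from noisy outputs. The stability theorem of Berberich, Köhler, Müller, and Allgöwer uses quadratic penalties and applies $n$ inputs per optimization, where $n$ bounds the system order. For small noise, suitable weights, and initial conditions in a prescribed cost sublevel set, we prove practical exponential stability of the one-step scheme with arbitrary norm penalties, squared or unsquared. The constraint sets must be convex and locally nonconical. This includes polyhedra, convex quadratic constraints, and every closed convex input set for at most two inputs. For squared norms, the loop is input-to-state stable with a linear gain, and noise in the stored data causes no offset. For the $n$-step scheme without output constraints, any closed input set containing a neighborhood of the origin is allowed, and we confirm the original authors' conjecture on general norms. An example with three inputs shows that our one-step theorem fails under convexity alone.

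## I. Introduction

By the fundamental lemma [2], one sufficiently rich experiment describes all finite trajectories of a controllable linear time-invariant (LTI) system. Model predictive control (MPC) can therefore be implemented with Hankel matrices in place of a model [3], [4]. With noisy data, the Hankel equation is relaxed by a slack variable, and both the slack and the coefficient vector are penalized.

The first closed-loop guarantee for such a scheme is [1, Theorem 3], which establishes practical exponential stability using terminal equality constraints. It requires squared Euclidean penalties, a non-convex bound on the slack, and an implementation that applies $n$ inputs in open loop. For the usual one-step implementation, only a local guarantee is indicated [1, Remark 4]. The extension to other norms is conjectured in [1, Section IV-A].

Several restrictions have since been relaxed; see [8] for a survey. The slack bound was removed in [5], which treats a one-step scheme with a long horizon and no terminal constraint. It was also removed in [6], which treats the $n$-step scheme under polytopic constraints and a constraint qualification. Output constraints for the $n$-step scheme are handled in [7].

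Closest to our work is [9], which proves practical stability of a one-step scheme with general terminal ingredients. It considers polytopic or ellipsoidal input constraints and squared Euclidean penalties whose weights scale with powers of the noise bound. Its assumption on the terminal set formally admits a singleton, so we claim no priority for practical one-step stability in that setting. For different, predictor-based schemes, an ultimate bound linear in the noise appears in [10], and exact convergence despite model errors appears in [11], [12]. The analyses of $\ell_1$ penalties in [13], [14] concern the open-loop problem.

In this paper, we strengthen [1, Theorem 3] for small noise and suitable weights as follows.

1. We allow arbitrary norms in both penalties, squared or unsquared, and the weights need not scale with the noise bound.
2. We allow one-step operation whenever the input and output constraint sets are convex and locally nonconical. Output constraints hold up to a small error during a bounded transient, and exactly afterwards.
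3. For squared norms, we prove input-to-state stability (ISS) with respect to the online noise alone. Thus, the state converges to zero if this noise does, although the stored data remain noisy.
4. Our one-step theorem covers every closed convex input set with the origin in its interior if there are at most two inputs. We show that this is false for three inputs.

We are not aware of an earlier closed-loop result for this scheme with general norms, or of the dimension threshold in item 4. As in [1], the result is qualitative: we prove that a noise threshold exists but do not compute it from data.

Section II fixes the setting. Section III presents the scheme and its analysis, Section IV contains the counterexample, and Section V concludes the paper.

## II. Preliminaries

We write $\mathbb I_{[i,j]}$ for the integers from $i$ to $j$, and $H_k(x)$ for the block Hankel matrix of depth $k$ of a sequence $x$. The plant is

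$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,$$

with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The realization is minimal and has order at most $n$. The constraint sets $\mathbb U\subseteq\mathbb R^m$ and $\mathbb Y\subseteq\mathbb R^p$ are closed and contain the origin in their interiors. The stage cost is $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$.

We are given data $\{u_k^d,\tilde y_k^d\}_{k=0}^{N-1}$ with $\tilde y^d_k=y^d_k+\varepsilon_k^d$, and we measure $\tilde y_t=y_t+\varepsilon_t$ online. The prediction horizon is $L$, and $M:=L-n$. The following two assumptions are those of [1].

**Assumption 1.** The input $u^d$ is persistently exciting of order $L+2n$, i.e., $H_{L+2n}(u^d)$ has full row rank.

**Assumption 2.** It holds that $L\ge2n$.

A *plan* is any sequence $v=\{v_k\}_{k=-n}^{L-1}$ with $v_k=(\bar u_k,\bar y_k)\in\mathbb R^{m+p}$. Let $\mathcal B$ be the subspace of plans that are trajectories of the plant. Let $H$ be the Hankel matrix of depth $L+n$ of the noise-free data $(u^d,y^d)$, with its columns regarded as plans.

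**Theorem 1 ([2]).** Under Assumption 1, $\operatorname{im}H=\mathcal B$.

We equip the plans with the inner product whose norm is

$$|v|^2=\sum_{k=-n}^{L-1}\min\{1,2^k\}\,\ell(v_k).$$

The weighted past plays the role of the detectability storage function in [1]. Let $P$ be the orthogonal projection that sets all entries with $k\ge0$ to zero. Let $S$ be the shift given by $(Sv)_k=v_{k+1}$ for $k<L-1$ and $(Sv)_{L-1}=0$. A shift increases no weight and at least halves the weight of each past entry. Hence,

$$|S^hv|^2\le|v|^2-\tfrac12|Pv|^2\qquad\text{for all }h\ge1.\tag{1}$$

The extended state $\xi_t$ is the plan with entries $(u_{t+k},y_{t+k})$ for $k<0$ and zeros otherwise. Its measured version is $\tilde\xi_t$, and $e_t:=|\tilde\xi_t-\xi_t|$. We further define

$$\begin{aligned}
d(v)&=\min_{w\in\mathcal B}|v-w|,\\
\mathcal T&=\{v: v_k=0\text{ for }k\in\mathbb I_{[M,L-1]}\},\\
\mathcal V&=\{v\in\mathcal T: v_k\in\mathbb U\times\mathbb Y\text{ for }k\in\mathbb I_{[0,M-1]}\},\\
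\mathcal B_0&=\{v\in\mathcal T\cap\mathcal B:Pv=0\}.
\end{aligned}$$

For $\xi\in P\mathcal B$, let $K\xi$ be the element of least norm in $\{v\in\mathcal T\cap\mathcal B:Pv=\xi\}$. This set is nonempty by controllability, since $M\ge n$. The map $K$ is linear, $K\xi\perp\mathcal B_0$, and $|\xi|\le|K\xi|\le c_K|\xi|$ for some $c_K\ge1$.

We repeatedly use the following fact about finite-dimensional spaces.

**(F)** If one seminorm vanishes wherever a second one does, then the first is bounded by a multiple of the second.

The one-step result relies on a notion from convex geometry.

**Definition 1 ([15]).** A closed convex set $Z$ is *locally nonconical* (LNC) if, whenever $v\in Z$ and $v+s\in Z$, we have $v'+s/2\in Z$ for all $v'\in Z$ sufficiently close to $v$.

**Lemma 1.** The following closed convex sets are LNC:

- strictly convex sets;
- sets $\{f\le0\}$ with $f$ convex and real-analytic on the whole space;
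- subsets of $\mathbb R$ or $\mathbb R^2$ with nonempty interior;
- finite intersections and products of LNC sets.

*Proof.* The last item follows from the definition. For the others, we may assume that $s\neq0$ and that $v+s/2$ is a boundary point. This cannot happen for strictly convex sets, which include intervals.

For $\{f\le0\}$, convexity gives $f=0$ on $[v,v+s]$, and analyticity extends this to the whole line. A finite convex function that is constant on a line is constant on every parallel line [18, Section 8]. Thus, $f(v'+s/2)=f(v')\le0$.

In $\mathbb R^2$, a supporting line at $v+s/2$ contains $[v,v+s]$. The set contains a triangle over this segment, and hence all points of the supporting half-plane that are close to $v+s/2$. The point $v'+s/2$ is such a point. ∎

The next lemma says that linear maps are relatively open on LNC sets. This is known for compact sets [15], and related results for analytic constraints are given in [16]. We include a proof because our sets are unbounded.

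**Lemma 2.** Let $Z$ be an LNC subset of a Euclidean space and let $\pi$ be linear. If $w,z^i\in Z$ and $\pi z^i\to\pi w$, then the distance from $w$ to $\{z\in Z:\pi z=\pi z^i\}$ tends to zero.

*Proof.* Let $\mathcal F=\{z\in Z:\pi z=\pi w\}$. The relative interior of $\mathcal F$ is dense in $\mathcal F$, so we may assume that it contains $w$. We translate so that $w=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal F^\perp$, and note that $\pi\Pi=\pi$.

Apply Definition 1 at $0$ to the vectors $\pm s_l$, where $\{s_l\}$ is a basis of $\operatorname{span}\mathcal F$ with $\pm s_l\in\mathcal F$. By convexity, there is $\epsilon>0$ such that $z+s\in Z$ whenever $z\in Z$, $s\in\operatorname{span}\mathcal F$, and $|z|,|s|\le\epsilon$. In particular,

$$z\in Z,\ |z|\le\epsilon\quad\Longrightarrow\quad\Pi z\in Z.\tag{2}$$

For any $z\in Z$, put $\theta(z)=\min\{1,\epsilon/|\Pi z|\}$, with $\theta(z)=1$ if $\Pi z=0$. We claim that $\theta(z)\Pi z\in Z$. Let $\theta^*$ be the largest number in $[0,\theta(z)]$ with $\theta^*\Pi z\in Z$. If $\theta^*<\theta(z)$, then $(1-\tau)\theta^*\Pi z+\tau z\in Z$ has norm at most $\epsilon$ for small $\tau>0$. By (2), $(\theta^*+\tau(1-\theta^*))\Pi z\in Z$, which contradicts maximality.

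The points $y^i=\theta(z^i)\Pi z^i\in Z$ are bounded and satisfy $\pi y^i\to0$. Their accumulation points lie in $\mathcal F\cap\mathcal F^\perp=\{0\}$, so $y^i\to0$. Consequently, $\theta(z^i)=1$ and $\pi y^i=\pi z^i$ for large $i$. ∎

## III. Robust data-driven MPC

After stating the scheme in Section III-A, we bound the regularization in Section III-B and the prediction error in Section III-C. Section III-D compares successive solutions and contains the main step of the analysis. The stability theorem follows in Section III-E, and Section III-F treats the slack bound of [1].

### A. Robust MPC scheme

Fix an exponent $r\in\{1,2\}$, arbitrary norms $\|\cdot\|_\alpha$ and $\|\cdot\|_\sigma$, and weights $\lambda_\alpha,\lambda_\sigma>0$. We consider

$$\begin{aligned}
J_L^*(\tilde\xi_t)=\min_{\alpha,\sigma,\bar u,\bar y}\ &\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\|\alpha\|_\alpha^r+\lambda_\sigma\|\sigma\|_\sigma^r\\
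\text{s.t. }&\begin{bmatrix}\bar u\\ \bar y+\sigma\end{bmatrix}=\begin{bmatrix}H_{L+n}(u^d)\\H_{L+n}(\tilde y^d)\end{bmatrix}\alpha,\\
&(\bar u_k,\bar y_k)=(u_{t+k},\tilde y_{t+k}),\quad k\in\mathbb I_{[-n,-1]},\\
&(\bar u_k,\bar y_k)\in\mathbb U\times\mathbb Y,\quad k\in\mathbb I_{[0,M-1]},\\
&(\bar u_k,\bar y_k)=0,\quad k\in\mathbb I_{[M,L-1]}.
\end{aligned}\tag{3}$$

For $r=2$, Euclidean norms, and $\mathbb Y=\mathbb R^p$, this is the problem of [1] without the non-convex slack bound, as solved in the simulations there. Our $\lambda_\alpha$ corresponds to $\lambda_\alpha\bar\varepsilon$ in [1].

**Algorithm 1.** Set $t_0=0$ and $j=0$.

1. At time $t_j$, compute any minimizer of (3).
2. Choose $h_j\in\mathbb I_{[1,M]}$ and apply the first $h_j$ optimal inputs.
3. Set $t_{j+1}=t_j+h_j$, increase $j$, and repeat.

The one-step scheme is $h_j\equiv1$, and the scheme of [1] is $h_j\equiv n$.

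**Assumption 3.** One of the following holds.

- (a) The sets $\mathbb U$ and $\mathbb Y$ are LNC.
- (b) $\mathbb Y=\mathbb R^p$ and $h_j\ge n$ for all $j$.

Case (b) includes the setting of [1] and does not require convexity. The data enter our analysis only through

$$c_H=\max_{w\in\mathcal B,\,|w|\le1}\ \min_{H\alpha=w}\|\alpha\|_\alpha,\qquad \eta=\max_{\|\alpha\|_\alpha\le1}\|E\alpha\|_\sigma,$$

where $E=H_{L+n}(\varepsilon^d)$. The constant $c_H$ measures excitation and corresponds to $\sqrt{c_{pe}}$ in [1], while $\eta$ measures the data noise. We abbreviate

$$a=\lambda_\sigma^{1/r},\qquad b=\lambda_\alpha^{1/r}c_H,\qquad 
\beta(s)=\begin{cases}s+b,&r=1,\\(1+ab)s,&r=2.\end{cases}$$

Throughout this section, Assumptions 1–3 hold, $b\le1\le a$, and

$$a\eta\le\kappa\lambda_\alpha^{1/r}\tag{4}$$

for an arbitrary fixed $\kappa>0$. The letter $c$ denotes positive constants that may change between occurrences. All constants may depend on the plant, $n$, $L$, $Q$, $R$, $\mathbb U$, $\mathbb Y$, $\|\cdot\|_\sigma$, and $\kappa$. They do not depend on the data, the weights, $\|\cdot\|_\alpha$, or the sequence $h_j$.

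### B. Bounds on the regularization

Let $\iota\sigma$ be the plan with zero input and output $\sigma$. Define

$$g(v)=\min\left\{(\lambda_\alpha\|\alpha\|_\alpha^r+\lambda_\sigma\|\sigma\|_\sigma^r)^{1/r}:\ v+\iota\sigma=H\alpha+\iota E\alpha\right\}.$$

The constraint is solvable for every $v$ by Assumption 1, and $g$ is a seminorm. Problem (3) is equivalent to

$$J_L^*(\tilde\xi_t)+|\tilde\xi_t|^2=\min\{|v|^2+g(v)^r:\ v\in\mathcal V,\ Pv=\tilde\xi_t\}.\tag{5}$$

The plan $\tilde\xi_t$ is feasible, the feasible set is closed, and the objective is coercive. Hence, an optimal plan always exists.

**Lemma 3.** There exists $c_0\ge1$ such that all plans satisfy

$$a\,d(v)\le c_0\,g(v),\qquad g(v)\le c_0\big(a\,d(v)+b|v|\big).\tag{6}$$

*Proof.* For $(\alpha,\sigma)$ attaining $g(v)$, we have $v-H\alpha=\iota(E\alpha-\sigma)$. Thus, $d(v)\le c(\eta\|\alpha\|_\alpha+\|\sigma\|_\sigma)$, and (4) gives the first inequality.

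For $w\in\mathcal B$, choose $\alpha$ with $H\alpha=w$ and $\|\alpha\|_\alpha\le c_H|w|$, and take $\sigma=E\alpha$. By (4), $g(w)\le(1+\kappa)b|w|$.

The seminorm $v\mapsto\min\{\|\sigma\|_\sigma:v+\iota\sigma\in\mathcal B\}$ is finite and vanishes on $\mathcal B$. By (F), every $v$ therefore admits $\sigma$ with $w=v+\iota\sigma\in\mathcal B$ and $\|\sigma\|_\sigma\le c\,d(v)$. Then $g(v)\le g(w)+a\|\sigma\|_\sigma$ and $|w|\le|v|+c\,d(v)$. Since $b\le a$, the second inequality follows. ∎

Thus, the regularization is steep across $\mathcal B$ and almost flat along $\mathcal B$, whichever norms are used. This determines the solution when the constraints are inactive.

**Lemma 4.** Let $z$ be the unique minimizer of (5) with $\mathcal V$ replaced by $\mathcal T$. There exists $c_1$ such that, if $a\ge c_1$ and $|\xi_t|\le1$, then

$$|z-K\xi_t|\le c_1\big((b+1/a)|\xi_t|+\beta(e_t)\big).\tag{7}$$

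For $r=2$, the restriction $|\xi_t|\le1$ is not needed.

*Proof.* We omit the index $t$ and put $\nu=g(z)/a$. The plan $\tilde v=K\xi+\tilde\xi-\xi$ is feasible and orthogonal to $\mathcal B_0$. Write $z-\tilde v=\Delta_1+\Delta_2$ with $\Delta_1\in\mathcal B_0$ and $\Delta_2\in\mathcal T\cap\ker P\cap\mathcal B_0^\perp$. On the latter space, $d$ is a norm. By (6),

$$|\Delta_2|\le c\,d(z-\tilde v)\le c(\nu+e).\tag{8}$$

We first compare $z$ with $\tilde v$. We have $|z|^2\ge|\tilde v|^2-2|K\xi||\Delta_2|$ and $g(\tilde v)\le c(ae+b|\xi|)$. Optimality gives

$$(a\nu)^r\le c(ae+b|\xi|)^r+c|\xi|(\nu+e).$$

For $r=2$, Young's inequality yields $\nu\le c\big(e+(b/a+1/a^2)|\xi|\big)$. For $r=1$, $|\xi|\le1$, and large $a$, we obtain $\nu\le c(e+b)$.

Next, we compare $z$ with $z-\tau\Delta_1$ for $\tau>0$. Since $\langle z,\Delta_1\rangle=|\Delta_1|^2$ and $g(\Delta_1)\le c_0b|\Delta_1|$,

$$(2\tau-\tau^2)|\Delta_1|^2\le(a\nu+\tau c_0b|\Delta_1|)^r-(a\nu)^r.$$

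Dividing by $\tau$ and letting $\tau\to0$ gives $|\Delta_1|\le c_0b$ for $r=1$, and $|\Delta_1|\le c_0ab\nu$ for $r=2$.

Together with (8), these bounds show that $|z-K\xi|\le e+|\Delta_1|+|\Delta_2|$ is at most $c(e+b)$ for $r=1$. For $r=2$, it is at most $c\big((1+ab)e+(b+1/a)^2|\xi|\big)$. Since $b+1/a\le2$, this proves (7). ∎

### C. Prediction error bound

For $v\in\mathcal T$ with $Pv=\tilde\xi_t$, let $\hat v\in\mathcal B$ be the trajectory with past $\xi_t$ and the same input as $v$. If the first $h$ inputs of $v$ are applied, then $(u_{t+k},y_{t+k})=\hat v_k$ for $0\le k<h$, and $\xi_{t+k}=PS^k\hat v$ for $0\le k\le h$. The first bound below is a version of [1, Lemma 2].

**Lemma 5.** The shift $S$ maps $\mathcal T\cap\mathcal B$ into itself. Moreover, there exists $c_2$ such that, for all $v$ as above and all $h\in\mathbb I_{[1,M]}$,

$$|\hat v-v|\le c_2(d(v)+e_t),\qquad d(S^hv)\le c_2\,d(v).\tag{9}$$

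*Proof.* By observability, a trajectory with $n$ consecutive zero entries has zero state at these times and immediately afterwards.

A trajectory in $\mathcal T$ can therefore be continued by zeros, which proves the first claim. Fact (F), applied on $\mathcal T$, then gives the second bound in (9).

For the same reason, $d(\cdot)+|P\cdot|$ is a norm on the plans with zero input. Applying (F) to $\hat v-v$ gives the first bound. ∎

### D. Comparison of successive solutions

Shifting an optimal plan can increase its slack, and after one step there may be too little free input to correct this. We therefore do not try to show that $J_L^*$ decreases. We bound the norm of the optimal plan and its distance from $\mathcal B$ separately.

Two ideas come from earlier work. As in [9], we shift both the input and the output and let the slack absorb the mismatch. As in [6], we regard the optimizer as a solution of a perturbed nominal problem.

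Let $\mathcal W=\mathcal V$ in case (a). In case (b), let $\mathcal W$ consist of the plans in $\mathcal V$ whose inputs vanish for $k\ge M-n$. In both cases, $S^{h_j}\mathcal V\subseteq\mathcal W$.

**Lemma 6.** For all $\Gamma,\gamma>0$, there exists $\theta>0$ with the following property. Let $w\in\mathcal W$ and $z\in\mathcal V$ satisfy $|w|\le\Gamma$ and $d(z-w)+|P(z-w)|\le\theta$. Then there exists $z'\in\mathcal V$ with

$$z'-z\in\mathcal B_0,\qquad|z'-w|\le\gamma.$$

*Proof.* For $v\in\mathcal T$, let $\pi v$ be the pair consisting of $Pv$ and the projection of $v$ onto $\mathcal B^\perp$. Then $\ker\pi=\mathcal B_0$.

**Case (a).** The set $\mathcal V$ is a product of LNC sets and is thus LNC. Suppose that the claim fails along sequences $w^i,z^i$ with $\pi(z^i-w^i)\to0$. After passing to a subsequence, $w^i\to w\in\mathcal V$ and $\pi z^i\to\pi w$. Lemma 2 provides $z'^i\in\mathcal V$ with $\pi z'^i=\pi z^i$ and $z'^i\to w$. Then $|z'^i-w^i|\to0$, a contradiction.

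**Case (b).** Let $\mathcal T'$ consist of the plans in $\mathcal T$ whose inputs vanish for $0\le k<M-n$. Starting from rest, any $M-n$ inputs can be followed by $n$ inputs that return the state to zero. Thus, $\mathcal T=\mathcal T'+\mathcal B_0$. Choosing a linear right inverse of $\pi$ on $\mathcal T'$, we obtain:

$$\text{for each }v\in\mathcal T\text{ there is }\Delta\in\mathcal T'\text{ with }v-\Delta\in\mathcal B_0,\quad|\Delta|\le c(d(v)+|Pv|).\tag{10}$$

Apply (10) to $v=z-w$ and set $z'=w+\Delta$. The inputs of $z'$ agree with those of $w$ for $0\le k<M-n$ and have norm at most $c\theta$ afterwards. Since $0\in\operatorname{int}\mathbb U$ and $\mathbb Y=\mathbb R^p$, the claim holds for small $\theta$. ∎

We now introduce a tolerance $\mu$, which will bound the online noise, and require

$$1/a\le\mu\le\delta,\qquad b\,(a\mu)^{r-1}\le\delta\tag{11}$$

for a small $\delta\in(0,1)$. Note that (11) implies $b\le\delta$ and $\beta(\mu)\le2\delta$.

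**Proposition 1.** There exists $c_3$ such that, for all $\Gamma,C\ge1$ and $\gamma>0$, there is $\delta>0$ with the following property. Suppose that (11) holds and that $w\in\mathcal V$ satisfies

$$|w|\le\Gamma,\qquad d(w)+|Pw-\tilde\xi_t|\le C\mu.$$

Then every optimal plan $z$ at time $t$ satisfies

$$d(z)\le c_3(C+\Gamma^2)\mu.\tag{12}$$

If $w\in\mathcal W$, then also

$$|z|\le|w|+\gamma.\tag{13}$$

*Proof.* The plan $v=w-Pw+\tilde\xi_t$ is feasible in (5). It satisfies $d(v)\le C\mu$, $|v|\le\Gamma+C\mu$, and $|v|^2\le|\tilde\xi_t|^2+\Gamma^2$. Since $|z|\ge|\tilde\xi_t|$, optimality gives $g(z)^r\le g(v)^r+\Gamma^2$. Using (6) and $b\le1\le a\mu$, we obtain

$$g(z)\le g(v)+\Gamma^2\le c(C+\Gamma^2)a\mu.\tag{14}$$

The first inequality in (6) now proves (12).

Let $w\in\mathcal W$. By (12), for small $\delta$, Lemma 6 provides $z'\in\mathcal V$ with $z'-z\in\mathcal B_0$ and $|z'-w|\le\gamma/2$. This plan is feasible in (5).

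Put $\Sigma=|z|+|z'|$, which we may assume to be positive. Since $z'-z\in\mathcal B$, (6) gives $g(z')\le g(z)+c_0b\Sigma$. Optimality of $z$ yields

$$|z|^2-|z'|^2\le g(z')^r-g(z)^r\le2c_0b\,g(z)^{r-1}\Sigma+c_0^2b^2\Sigma^2.$$

Dividing by $\Sigma$ and using (11) and (14), we find

$$(1-c_0^2\delta^2)|z|\le(1+c_0^2\delta^2)|z'|+c(C+\Gamma^2)\delta.$$

As $|z'|\le\Gamma+\gamma/2$, this implies $|z|\le|z'|+\gamma/2$ for small $\delta$, and (13) follows. ∎

The competitor $z'$ is close to $w$ but differs from the optimizer by an exact trajectory. Its regularization cost therefore almost cancels that of the optimizer, even when both costs are large.

### E. Exponential stability

We can now state the main result. From here on, constants may also depend on $V_{ROA}$, but not on $\mu$.

**Theorem 2.** Suppose Assumptions 1–3 hold. For any $\kappa,V_{ROA}>0$, there exist $\delta,\rho\in(0,1)$ and $c,T>0$ such that the following holds. Let the data, the weights, and $\mu$ satisfy (4) and (11), and let $\|\varepsilon_t\|_\infty\le\mu$ for all $t\ge-n$. Assume one of the following initial conditions:

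- (I) $J_L^*(\tilde\xi_0)+|\tilde\xi_0|^2\le V_{ROA}$.
- (II) $|\xi_0-Pw|\le\mu$ for some $w\in\mathcal V\cap\mathcal B$ with $|w|^2\le V_{ROA}$. In case (b), $\mathbb U$ is additionally bounded.

Then Algorithm 1 is feasible at all times and, for all $t\ge0$,

$$|\xi_t|\le c\rho^t|\xi_0|+c\max_{-n\le k<t}\rho^{t-k}\beta(\|\varepsilon_k\|_\infty).\tag{15}$$

Moreover, $u_t\in\mathbb U$ and $\operatorname{dist}(y_t,\mathbb Y)\le c\mu$ for all $t\ge0$, and $y_t\in\mathbb Y$ for all $t\ge T$.

*Proof.* Feasibility and $u_t\in\mathbb U$ follow from (5). We first prove contraction near the origin, then show that this region is reached after a bounded number of updates, and finally combine the two. We decrease $\delta$ finitely many times.

Let $z_j$ be the optimal plan at time $t_j$, and put $V_j=|K\xi_{t_j}|$. Note that $e_t\le c\mu$ and $\beta(e_t)\le c\delta$. Choose $\varrho\in(0,1]$ such that all entries of any plan of norm at most $2\varrho$ lie in $\mathbb U\times\mathbb Y$.

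**(i). Local contraction.** Suppose $V_j\le\varrho$. For small $\delta$, the minimizer in Lemma 4 has norm at most $2\varrho$. It thus belongs to $\mathcal V$ and, by uniqueness, equals $z_j$. Since $d(z_j)\le|z_j-K\xi_{t_j}|$, (7) and (9) give

$$|\hat z_j-K\xi_{t_j}|\le c\big(\delta V_j+\beta(e_{t_j})\big).\tag{16}$$

For small $\delta$, we obtain $|\hat z_j|\le2\varrho$. Hence, $y_t\in\mathbb Y$ for $t_j\le t<t_{j+1}$.

The plan $S^{h_j}K\xi_{t_j}$ lies in $\mathcal T\cap\mathcal B$. The definition of $K$ and (1) imply

$$|KPS^{h_j}K\xi_{t_j}|^2\le|S^{h_j}K\xi_{t_j}|^2\le\Big(1-\frac1{2c_K^2}\Big)V_j^2.$$

Combining this with $\xi_{t_{j+1}}=PS^{h_j}\hat z_j$ and (16) gives, for small $\delta$,

$$V_{j+1}\le\rho_1V_j+c\,\beta(e_{t_j})\le\varrho\tag{17}$$

with a fixed $\rho_1\in(0,1)$. Thus, (16) and (17) hold at all later updates.

**(ii). The first plan.** We show that there are constants $\Gamma,C_0\ge1$, independent of $\delta$, with

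$$|z_0|\le\Gamma,\qquad d(z_0)\le C_0\mu.$$

Under (I), (5) gives $|z_0|^2+g(z_0)^r\le V_{ROA}$. The claim follows from (6) and $1/a\le\mu$.

Under (II), we apply Proposition 1 to $w$ with $\gamma=1$. This proves both bounds in case (a), and the second bound in case (b). In case (b), $\hat z_0$ is bounded because $\xi_0$ and $\mathbb U$ are, so (9) bounds $z_0$.

**(iii). Reaching the local region.** Put $\gamma=\varrho^2/(32c_K^2\Gamma)$. Suppose that

$$V_j>\varrho,\qquad|z_j|\le\Gamma,\qquad d(z_j)\le C_j\mu.$$

For small $\delta$, we have $|Pz_j|=|\tilde\xi_{t_j}|\ge\varrho/(2c_K)$. By (1), the plan $w=S^{h_j}z_j\in\mathcal W$ satisfies

$$|w|\le|z_j|-\frac{|Pz_j|^2}{4\Gamma}\le|z_j|-2\gamma.$$

By (9), there is a constant $c_4\ge1$ such that

$$d(w)+|Pw-\tilde\xi_{t_{j+1}}|\le c_2d(z_j)+|z_j-\hat z_j|+e_{t_{j+1}}\le c_4(C_j+1)\mu.$$

For $\delta$ small enough, Proposition 1 therefore yields

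$$|z_{j+1}|\le|z_j|-\gamma,\qquad d(z_{j+1})\le C_{j+1}\mu,\tag{18}$$

where $C_{j+1}=c_3\big(c_4(C_j+1)+\Gamma^2\big)$.

Let $\bar j=\lfloor\Gamma/\gamma\rfloor+1$. The numbers $\bar j$ and $C_0,\dots,C_{\bar j}$ do not depend on $\delta$, so a single $\delta$ works for all these steps. If $V_j>\varrho$ held for all $j<\bar j$, then (18) would give $|z_{\bar j}|<0$. Hence, there is a first index $j^*<\bar j$ with $V_{j^*}\le\varrho$, and $t_{j^*}\le T:=M\bar j$.

For $j<j^*$, (9) gives $|\hat z_j-z_j|\le c\mu$. Together with part (i), this proves both statements on the output constraints.

**(iv). Exponential bound.** If $j^*>0$, then $|\xi_0|>\varrho/c_K$, while $|\xi_t|\le\Gamma+c\mu$ for $t\le t_{j^*}$. Thus, in every case, $|\xi_t|\le c|\xi_0|$ for $t\le t_{j^*}$. Since $t_{j^*}\le T$, (15) holds for these times.

For $j\ge j^*$ and $t_j\le t\le t_{j+1}$, (16) and (17) give

$$|\xi_t|\le|\hat z_j|\le c\rho_1^{j-j^*}|\xi_0|+c\sum_{i=j^*}^{j}\rho_1^{j-i}\beta(e_{t_i}).$$

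Set $\rho=\rho_1^{1/(2M)}$. Since $t-t_i\le M(j-i+1)$, we have $\rho_1^{j-i}\le c\rho_1^{(j-i)/2}\rho^{t-t_i}$. Further,

$$\beta(e_{t_i})\le c\max_{t_i-n\le k<t_i}\beta(\|\varepsilon_k\|_\infty).$$

Summing the geometric series and using $t_{j^*}\le T$ proves (15). ∎

For $r=2$, (15) is an ISS estimate with the linear gain $c(1+ab)$. The data noise restricts the weights through (4), but it produces no additive term. In particular, $\xi_t\to0$ whenever $\varepsilon_t\to0$. For $r=1$, the bound contains an offset proportional to $b$.

Condition (I) covers every sublevel set considered in [1], after enlarging $V_{ROA}$. Condition (II) covers the corresponding sublevel set of model-based MPC together with a neighborhood of it. This neighborhood may contain states from which model-based MPC is infeasible.

**Remark 1.** Conditions (4) and (11) can be met whenever $\eta c_H\le\kappa\delta^2$. It suffices to take $a=1/\delta$ and $b=\mu=\delta$.

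They also cover the usual tunings. Fix the noise-free data, and let $\bar\varepsilon$ bound both noise sequences.

- For $r=2$, take $\lambda_\alpha\propto\bar\varepsilon$ and a fixed, sufficiently large $\lambda_\sigma$, as in [1]. For small $\bar\varepsilon$, (15) gives an ultimate bound of order $\bar\varepsilon$ on $|\xi_t|$, whereas the proof in [1] gives order $\sqrt{\bar\varepsilon}$.
- For $r=2$, take $\lambda_\alpha\propto\bar\varepsilon^{\,p_1}$ and $\lambda_\sigma\propto\bar\varepsilon^{-p_2}$ with $p_1,p_2>0$ and $p_1+p_2\le2$. This is admissible for small $\bar\varepsilon$ with $\mu=1/a$, and it includes the scalings of [5], [6].
- For $r=1$, take a fixed, sufficiently large $\lambda_\sigma$ and let $\lambda_\alpha$ be a sufficiently large multiple of $\bar\varepsilon$. For small $\bar\varepsilon$, the ultimate bound is again of order $\bar\varepsilon$.

**Remark 2.** If $r=2$ and there are no input or output constraints, part (i) of the proof applies everywhere. Then (15) holds for all initial conditions and for online noise of any size.

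**Remark 3.** The proof uses the data only through (6). The data may therefore be replaced at every update, provided each data set satisfies Assumption 1, (4), and $\lambda_\alpha^{1/r}c_H\le b$ for a common $b$.

### F. The scheme with a bound on the slack

The conjecture in [1] refers to Problem (3) with the additional constraint

$$\|\sigma_k\|_\infty\le\bar\varepsilon(1+\|\alpha\|_1),\qquad k\in\mathbb I_{[0,L-1]},\tag{19}$$

where $\|\varepsilon^d_k\|_\infty\le\bar\varepsilon$ and $\|\varepsilon_t\|_\infty\le\bar\varepsilon$. We now treat this problem as well. Let $W_j$ be its optimal cost at time $t_j$ plus $|\tilde\xi_{t_j}|^2$.

**Proposition 2.** Suppose Assumptions 1, 2, and 3(b) hold. For any $\kappa,V_{ROA}>0$, there exist $\delta,\rho\in(0,1)$ and $c>0$ with the following property. If (4) holds, $1/a\le\delta$, $b+a\bar\varepsilon\le\delta$, and $W_j\le V_{ROA}$, then the problem with (19) is feasible at $t_{j+1}$, and

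$$W_{j+1}\le\rho W_j+c(b+a\bar\varepsilon)^r\le V_{ROA}.$$

*Proof.* Put $\vartheta=(b+a\bar\varepsilon)^r$ and note that $\bar\varepsilon^2\le\vartheta$.

Let $w\in\mathcal V\cap\mathcal B$ satisfy $Pw=\xi_{t_i}$ and $|w|\le c$. Choose $\alpha$ with $H\alpha=w$ and $\|\alpha\|_\alpha\le c_H|w|$. Replace the past of $w$ by $\tilde\xi_{t_i}$, and define $\sigma$ by $\iota\sigma=\iota E\alpha-(\tilde\xi_{t_i}-\xi_{t_i})$. This is the candidate construction of [1, Lemma 1]. It satisfies (19) because $\|E\alpha\|_\infty\le\bar\varepsilon\|\alpha\|_1$. By (4),

$$W_i\le(|w|+c\bar\varepsilon)^2+c\vartheta.\tag{20}$$

Let $\varrho$ be as in the proof of Theorem 2. If $|K\xi_{t_j}|\le\varrho$, we use (20) with $w=K\xi_{t_j}$. Otherwise, $|\tilde\xi_{t_j}|\ge\varrho/(2c_K)$ for small $\delta$, and we use $W_j\le V_{ROA}$. In both cases, $W_j\le C|\tilde\xi_{t_j}|^2+c\vartheta$ for a constant $C\ge1$. By (1), the optimal plan $z_j$ thus satisfies

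$$|S^{h_j}z_j|^2\le\Big(1-\frac1{2C}\Big)W_j+c\vartheta.$$

Moreover, $g(z_j)^r\le W_j\le V_{ROA}$, so (6) gives $d(z_j)\le c\delta\sqrt{W_j}$.

Apply (10) to $v=K\xi_{t_{j+1}}-S^{h_j}z_j$. By (9), the resulting $\Delta$ satisfies $|\Delta|\le c(\delta\sqrt{W_j}+\bar\varepsilon)$. For small $\delta$, the plan $w=S^{h_j}z_j+\Delta$ belongs to $\mathcal V\cap\mathcal B$ and has past $\xi_{t_{j+1}}$. This proves feasibility, and (20) yields

$$W_{j+1}\le\Big[\Big(\sqrt{1-\tfrac1{2C}}+c\delta\Big)\sqrt{W_j}+c\sqrt\vartheta\Big]^2+c\vartheta.$$

For small $\delta$, Young's inequality gives the claim. ∎

With the first or third tuning of Remark 1, the additive term is of order $\bar\varepsilon$. Recursive feasibility, invariance of the sublevel set, and practical exponential stability thus hold for arbitrary norms, as conjectured in [1].

## IV. Example

By Lemma 1, Theorem 2 applies to the one-step scheme with $\mathbb Y=\mathbb R^p$ and any convex $\mathbb U$ if $m\le2$. We now show that this fails for $m=3$. Conical sets are a classical source of discontinuity in parametric optimization, and non-robust MPC is known for nonlinear plants [17]. Here, the plant is linear and stable, and the only inequality constraint is a convex one on the input.

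**Proposition 3.** There exist a Schur stable minimal plant with $n=p=5$ and $m=3$, a compact convex $\mathbb U$ with $0\in\operatorname{int}\mathbb U$, and, for $L=10$ and $\mathbb Y=\mathbb R^5$, a plan $w\in\mathcal V\cap\mathcal B$ with $Pw\ne0$, such that the following holds.

Use any noise-free data satisfying Assumption 1, any $Q,R\succ0$, Euclidean norms, and $r=2$. For every $\mu>0$, all sufficiently large $\lambda_\sigma$, and all $\lambda_\alpha\in(0,1]$, there is a constant online noise with $\|\varepsilon\|_\infty\le\mu$ for which the one-step closed loop has an equilibrium $\xi$ with $|\xi-Pw|\le\mu$.

*Proof.* **(i). Construction.** Let $\varphi=\arccos(1/4)$ and define

$$A_1=\frac12\begin{bmatrix}1&0&0\\0&\cos\varphi&-\sin\varphi\\0&\sin\varphi&\cos\varphi\end{bmatrix},\quad 
b_1=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad 
A_2=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad 
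b_2=\begin{bmatrix}0\\1\end{bmatrix},$$

$$A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad 
B=\begin{bmatrix}b_1&A_1^4b_1&0\\0&0&b_2\end{bmatrix},\qquad y=x.$$

The matrix $A$ is invertible and Schur stable. The first input controls the first block and the third input controls the second, so the plant is minimal.

Put $\hat u(\tau)=(-1,\,1-\tau^2,\,\tau)$ and $\check u=(0,1,0)$, and let

$$\mathbb U=\operatorname{conv}\Big(\{\check u\}\cup\{\hat u(\tau):|\tau|\le1\}\cup\{u:\|u\|_2\le\tfrac1{200}\}\Big).$$

Write $x(u)=(I-A)^{-1}Bu$ and $\bar x=x(\hat u(0))$. Four applications of $\check u$ steer $\bar x$ to zero, because

$$(I-A)\Big(A^4\bar x+\sum_{k=0}^3A^kB\check u\Big)=B\check u-A^4B(\check u-\hat u(0))=0.$$

Let $w$ have the constant past $(\hat u(0),\bar x)$, followed by this maneuver and then zeros.

Define $x^\tau=A^{-1}(\bar x-B\hat u(\tau))$. Then $x^\tau\to\bar x$ as $\tau\to0$, and the input sequence

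$$(\hat u(\tau),\check u,\check u,\check u,\check u)\tag{21}$$

steers $x^\tau$ to zero.

**(ii). The first input is forced.** We claim that, for small $\tau>0$, every sequence in $\mathbb U^5$ that steers $x^\tau$ to zero begins with $\hat u(\tau)$.

Let $s_j=2^{-j}\big(\tfrac78+\cos((j-2)\varphi)\big)$. The recursion for cosines gives the following values.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $2^js_j$ | $0$ | $\frac98$ | $\frac{15}8$ | $\frac98$ | $0$ | $\frac3{16}$ | $\frac{45}{32}$ | $\frac{117}{64}$ | $\frac{105}{128}$ |

For $\psi=(\tfrac78,\cos2\varphi,\sin2\varphi,8s_8\tau,0)$, we compute

$$q_j:=(A^jB)^\top\psi=(s_j,\ s_{j+4},\ 8s_8\tau j2^{-j}).$$

In particular, $q_0=0$.

For $j=1,2,3$ and small $\tau$, the point $\check u$ maximizes $q_j^\top u$ over $\mathbb U$. Indeed, for $|\tau'|\le1$,

$$q_j^\top(\check u-\hat u(\tau'))\ge s_j-8s_8\tau j2^{-j}>0.$$

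Also, $s_{j+4}\ge s_j/96$ implies $q_j^\top\check u=s_{j+4}>\|q_j\|_2/200$ for small $\tau$.

For $j=4$, we have

$$q_4^\top\hat u(\tau')=s_8\big(1+\tau^2-(\tau'-\tau)^2\big),\qquad q_4^\top\check u=s_8>\|q_4\|_2/200.$$

Hence, $\hat u(\tau)$ is the unique maximizer of $q_4^\top u$ over $\mathbb U$.

Every sequence that steers $x^\tau$ to zero satisfies $\sum_{k=0}^4q_{4-k}^\top u_k=-\psi^\top A^5x^\tau$. The sequence (21) attains this value while maximizing each term. Any other admissible sequence must therefore maximize each term too, which proves the claim.

**(iii). Choice of the noise.** Fix such a $\tau$. For $u\in\mathbb U$, consider the constant window $(u,x(u))$ measured with a constant noise $\varepsilon$. Let $\Phi$ stack $I,A,\dots,A^4$, and decompose the stacked noise as $\Phi\chi+\zeta$ with $\zeta\perp\operatorname{im}\Phi$. Then

$$\chi=(\Phi^\top\Phi)^{-1}\sum_{k=0}^4(A^k)^\top\varepsilon.$$

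Up to $\zeta$, the measured window is an exact trajectory that ends in the state $x(u)+A^5\chi$. The map $\varepsilon\mapsto A^5\chi$ is invertible, since $A$ and $I-A^5$ are. We choose $\varepsilon=\varepsilon(u)$ such that this final state equals $x^\tau$. Thus, $\varepsilon(u)$ is a fixed linear function of $x^\tau-x(u)$.

Let $f(u)$ be the first optimal input of (3) for this measured window. Continuing the exact trajectory by (21) and zeros, with past slack $-\zeta$, gives a feasible solution of cost at most $c'+\lambda_\sigma\|\zeta\|_2^2$. The constant $c'$ is independent of $u\in\mathbb U$, $\lambda_\sigma$, and $\lambda_\alpha\le1$.

At the optimum, $H\alpha^*$ is an exact trajectory with the same past inputs. Let its initial state be $x(u)+\chi+\chi'$. The past slack is then $\Phi\chi'-\zeta$, and orthogonality gives

$$\lambda_\sigma\big(\|\Phi\chi'\|_2^2+\|\sigma_5^*\|_2^2\big)\le c'.$$

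This trajectory has state $x^\tau+A^5\chi'$ at $k=0$ and state $\sigma^*_5$ at $k=5$. As $\lambda_\sigma\to\infty$, every accumulation point of the optimal inputs therefore steers $x^\tau$ to zero. By compactness and part (ii), $f(u)\to\hat u(\tau)$ uniformly in $u\in\mathbb U$ and $\lambda_\alpha\le1$.

**(iv). The equilibrium.** The objective in (5) is continuous, coercive, and strictly convex, and the feasible set of the future entries does not depend on $u$. Hence, $f:\mathbb U\to\mathbb U$ is continuous. By Brouwer's theorem, it has a fixed point $u^*$.

The constant window $(u^*,x(u^*))$ is an equilibrium of the one-step closed loop under the noise $\varepsilon(u^*)$. Choosing first $\tau$ small and then $\lambda_\sigma$ large makes both $u^*-\hat u(0)$ and $\varepsilon(u^*)$ arbitrarily small. ∎

To compare with Theorem 2, take $\lambda_\alpha=1/\lambda_\sigma$, so that $ab=c_H$. For small $\mu$ and large $\lambda_\sigma$, conditions (4), (11), and (II) all hold. From the same initial condition and with the same noise, the five-step scheme satisfies

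$$\limsup_{t\to\infty}|\xi_t|\le c(1+c_H)\mu,$$

whereas the one-step scheme satisfies $|\xi_t|\ge|Pw|-\mu$ forever. Thus, Assumption 3(a) cannot be weakened to convexity.

The example uses a slack weight that is large relative to the noise, which Theorem 2 permits. It does not exclude one-step stability for general convex sets under a narrower tuning.

## V. Conclusion

We proved practical exponential stability of data-driven MPC with terminal equality constraints and arbitrary norm penalties, for small noise, suitable weights, and prescribed sublevel sets of initial conditions. One-step operation is sufficient when the constraint sets are locally nonconical. For the $n$-step scheme without output constraints, any closed input set with the origin in its interior is allowed. With squared norms, only the online noise contributes to the asymptotic error. Convexity of the input set alone suffices for our one-step theorem with up to two inputs, but not with three.

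Three questions remain open. Our threshold in the one-step case comes from a compactness argument, and it would be useful to compute it from data. We have treated only the zero setpoint. Finally, we do not know whether a narrower range of weights restores one-step stability for all convex input sets.
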